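# Hedging Against Model Errors Without Ever Losing to Gauss–Markov Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing spline protects a regression fit against model errors, but it has larger risk than the Gauss–Markov fit when the model is right. We ask whether protection is possible with no increase in risk at any regression function. The errors are normal with known variance, and loss is measured at the design points. With one or two regression functions a classical theorem rules this out. With three or more, linking the two variance parameters of Wahba's prior gives a posterior mean that is everywhere better than the Gauss–Markov fit.

For polynomial splines of order $m\ge3$ on equally spaced points, this estimate has the usual nonparametric rate, and we find the exact cost of such a guarantee. The mean square size at which a smooth model error of fixed shape becomes correctable is $2\sigma^2\log n/n$. The smallest remainder in an oracle inequality against the best spline, with leading constant tending to one, is $\kappa_m\sigma^2\log n/n$. It is attained by a second estimate. Here $\kappa_m$ solves an explicit equation, and $\kappa_3\approx2.62$.

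## 1. Introduction

Suppose that

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma^2$ is known. We are given regression functions $\phi_1,\dots,\phi_m$ whose span may fail to contain $g$. Wahba [17] showed that the generalized smoothing spline $g_{n,\lambda}$ is a posterior mean under a prior diffuse on the coefficients of the $\phi_j$. She proposed it as a hedge against such failure. The Gauss–Markov estimate is the end point $g_{n,\infty}$ of this family.

For any estimate $g^*$ put

$$r(g^*)=\sigma^{-2}E\sum_{i=1}^n\bigl(g^*(t_i)-g(t_i)\bigr)^2,\qquad r(\lambda)=r(g_{n,\lambda}),$$

so that the mean square error is $\sigma^2r/n$. Call $g^*$ **free** if $r(g^*)\le r(\infty)$ for every $g$. Our question is whether a hedge can be free, and how good a free hedge can be.

Selecting or averaging splines cannot give one. When the model is right, such an estimate adds to the Gauss–Markov error a further error orthogonal to it. Moreover, for $m\le2$ the Gauss–Markov estimate is admissible (Cohen [7]), so by strict convexity it is the only free estimate. For $m\ge3$, Stein shrinkage of the coefficients saves a little risk, typically of order $1/n$ in the units of $r$. We show that this saving can pay for a nonparametric hedge, and we determine how much protection it buys.

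The trade between risk under a model and risk away from it goes back to Hodges and Lehmann [11] and Bickel [3,4]. See Armstrong, Kline and Sun [1] for a recent treatment. These authors accept some loss at the model, and the logarithmic cost of making that loss small appears, for one normal mean, in [3]. Shrinkage toward a model, as in Hansen [10], dominates the unrestricted estimate, whereas we must dominate the restricted one. Linero [14] shows that Bayesian model expansions can retain parametric efficiency asymptotically. Oracle inequalities for splines are given by Kneip [12], Dalalyan and Salmon [8], and Bellec and Yang [2], the last with a bounded remainder. Their estimates select or average splines, and so are not free. We shall see that a bounded remainder is impossible for a free estimate.

Section 2 states the results for polynomial splines. Sections 3–5 treat general kernels and designs in finite samples, and Section 6 returns to the polynomial case.

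## 2. Free hedges for polynomial regression

Let $t_i=(i-\frac12)/n$, let the $\phi_j$ span the polynomials of degree less than $m$, and let $g_{n,\lambda}$ minimize

$$\frac1n\sum_i(f(t_i)-y_i)^2+\lambda J(f),\qquad J(f)=\int_0^1(f^{(m)})^2, \tag{2.1}$$

over the Sobolev space $W_2^{(m)}$. Write $\|g\|_n^2=n^{-1}\sum g(t_i)^2$. Define $\kappa_m=2/p$, where $p$ is the unique root in $(0,1)$ of

$$1-(1-p)^{1/(4m)}\cos\Bigl(\frac{\arcsin\sqrt p}{2m}\Bigr)=\frac p{2m}. \tag{2.2}$$

We shall see that $2<\kappa_m<4$. Numerically, $\kappa_3\approx2.62$.

**Theorem 1.** Fix $m\ge3$ and $\sigma$. The posterior mean $\hat g$ of Section 3 and the estimate $\tilde g$ of Section 4 are free for every $n>m$. As $n\to\infty$ the following hold.

(i) For each $g\in W_2^{(m)}$, the mean square error of $\hat g$ is $O(n^{-2m/(2m+1)})$.

(ii) Let $h\in W_2^{(m)}$ be orthogonal in $L_2[0,1]$ to the $\phi_j$, with $\int h^2=1$. For $c>0$ let

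$$g=\sum_j\theta_j\phi_j+\sigma\,(c\log n/n)^{1/2}h,$$

so that $r(\infty)\sim c\log n$. If $c>2$, then $r(\hat g)=O((\log n)^{1/(2m+1)})$ for each $\theta$. If $c<2$, then for every sequence of free estimates $g^*$, the gain $r(\infty)-r(g^*)$ tends to zero in Lebesgue measure on bounded sets of $\theta$.

(iii) For each $\delta>0$ and all large $n$,

$$r(\tilde g)\le(1+\delta)\inf_\lambda r(\lambda)+(\kappa_m+\delta)\log n\qquad\text{whenever }\|g\|_n\le1 .$$

Conversely, for each $\kappa<\kappa_m$ there is a $\delta>0$ such that, for all large $n$, no free estimate has risk at most $(1+\delta)\inf_\lambda r(\lambda)+\kappa\log n$ for all these $g$.

The proof is in Section 6.

Thus a hedge with no premium must leave small model errors uncorrected. The constant in (iii) exceeds that in (ii) because the least favorable errors are spread over about $\log n$ frequencies, which makes them harder to detect.

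## 3. A posterior mean that dominates the Gauss–Markov estimate

Now let the $t_i$ lie in any set. As in [17], the $n\times m$ matrix $T=(\phi_j(t_i))$ has rank $m$, and $Z$ is a centered Gaussian process with covariance $Q$. The penalty $J$ in (2.1) is the corresponding squared seminorm, which vanishes on the span of the $\phi_j$. Put $Q_n=(Q(t_i,t_j))$, and choose an $(n-m)\times n$ matrix $B$ with

$$BT=0,\qquad BB'=I,\qquad BQ_nB'=\operatorname{diag}(\mu_1\ge\mu_2\ge\cdots).$$

We assume $\mu_1>0$. The vectors

$$x=(T'T)^{-1/2}T'y/\sigma,\qquad z=By/\sigma$$

are independent and normal with identity covariance. Call their means $\alpha$ and $\eta$. Then $r$ is the quadratic risk for estimating $(\alpha,\eta)$, and the model is right at the design points exactly when $\eta=0$.

By [17, (4.2) and (4.4)], the spline matrix $A(\lambda)$ maps $(x,z)$ to $(x,D_\lambda z)$, where

$$D_\lambda=\operatorname{diag}(a_i),\qquad a_i=\mu_i/(\mu_i+n\lambda).$$

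In particular $r(\infty)=m+|\eta|^2$. Put

$$S=1+m+|\alpha|^2,\qquad H(\lambda)=\sum_i(1-a_i)\eta_i^2+\sum_i\{-\log(1-a_i)-a_i\}.$$

Wahba's prior has a variance parameter $\xi$ for the coefficients and a variance parameter $b$ for the model error. She lets $\xi\to\infty$ with $b$ fixed. We instead integrate over $\xi$, with $b$ decreasing exponentially in $\xi$. Let $Z^\perp$ be $Z$ minus its least squares fit by the $\phi_j$ at the design points, and take

$$g=\sum_j\theta_j\phi_j+b^{1/2}Z^\perp,\qquad \theta\sim N\bigl(0,\xi\sigma^2(T'T)^{-1}\bigr),\qquad b=\frac{\sigma^2e^{v-\xi}}{(\sum\mu_i^2)^{1/2}}. \tag{3.1}$$

Here $Z$ is independent of the other variables, $\xi$ has Lebesgue measure on $(0,\infty)$, and $v$ independently has the probability density

$$\rho(v)=\frac1{(v+e)\log^2(v+e)},\qquad v\ge0 .$$

Given $(\xi,v)$, the vectors $\alpha$ and $\eta$ are independent, with posterior means $\xi x/(1+\xi)$ and $D_\lambda z$, where $\lambda=\sigma^2/(nb)$. At the design points the posterior mean is therefore

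$$\hat g=E\{\,g_{n,\lambda}-(1+\xi)^{-1}g_{n,\infty}\mid y\,\}.$$

**Theorem 2.** Let $m\ge3$.

(i) For every $g$,

$$r(\hat g)+\sigma^{-2}E\sum_i\bigl(\hat g(t_i)-g_{n,\infty}(t_i)\bigr)^2<r(\infty).$$

(ii) For each $\gamma>0$ there is a $C$, depending only on $m$ and $\gamma$, such that $|\eta|^2\ge(2+\gamma)\log S$ implies

$$r(\hat g)\le C\{\inf_\lambda H(\lambda)+\log\log(S+e)\}.$$

The marginal prior on $\alpha$ is Stein's harmonic prior, and the proof of (i) adapts his superharmonicity argument [15]; see also Brown [5]. The relevant operator here generates a Brownian motion in $x$ and an Ornstein–Uhlenbeck process in $z$. For (ii) we use a maximal inequality of the kind known for ordered smoothers [12].

**Lemma 1.** Let $c_i(u)\ge0$ be finitely many continuous functions on $\mathbb R$, all nondecreasing or all nonincreasing. Let the $X_i$ be independent, with $EX_i=0$ and $EX_i^4\le60$. Then, for $\delta>0$ and an absolute constant $C$,

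$$E\sup_u\Bigl(\Bigl|\sum c_i(u)X_i\Bigr|-\delta\sum c_i(u)^2\Bigr)_+\le C/\delta .$$

*Proof.* Put $X(u)=\sum c_i(u)X_i$ and $s(u)=\sum c_i(u)^2$. Monotonicity gives $\sum(c_i(u)-c_i(u'))^2\le|s(u)-s(u')|$. So $X$ is a continuous function of $s$, and its increments have fourth moments at most $C(s-s')^2$. Kolmogorov's dyadic chaining gives $E\sup_{s\le t}X^4\le Ct^2$. Splitting the range of $s$ at the points $2^jw/\delta$, we obtain

$$P\{\sup(|X|-\delta s)>w\}\le\sum_{j\ge0}\frac{C(2^jw/\delta)^2}{(2^{j-1}w)^4}\le\frac{C'}{(\delta w)^2}.$$

Integrate the smaller of this bound and 1 over $w>0$. ∎

*Proof of Theorem 2.* Index the splines by $u=v-\xi$. Then $a_i=e^u\nu_i/(1+e^u\nu_i)$, where $\nu_i\propto\mu_i$ and $\sum\nu_i^2=1$. Note that $\partial_ua_i=a_i(1-a_i)$. Put

$$p_\xi(x)=(1+\xi)^{-m/2}e^{-|x|^2/(2(1+\xi))},\qquad L_u(z)=\prod_i(1-a_i)^{1/2}e^{a_iz_i^2/2},$$

$$F(x,z)=\int_0^\infty\!\!\int_0^\infty p_\xi(x)L_{v-\xi}(z)\,d\xi\,\rho(v)\,dv .$$

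The integrand is proportional to the posterior density of $(\xi,v)$, and $F$ is finite because $m\ge3$. Derivatives of the integrand of order at most two in $(x,z)$ are bounded by the integrand times a fixed polynomial. This justifies differentiation under the integral sign and the integrations by parts below.

(i) We have $\hat\alpha=x+\nabla_x\log F$ and $\hat\eta=\nabla_z\log F$. Writing $\nabla^2$ for the Laplacian, Stein's identity gives

$$E|\hat\alpha-\alpha|^2=m+E\{2\nabla_x^2F/F-|\hat\alpha-x|^2\}, \tag{3.2}$$

$$E|\hat\eta-\eta|^2=|\eta|^2+E\{2(\nabla_z^2-z'\nabla_z)F/F-|\hat\eta|^2\}. \tag{3.3}$$

Direct differentiation shows that $\nabla_x^2p_\xi=2\partial_\xi p_\xi$ and

$$(\nabla_z^2-z'\nabla_z)L_u=L_u\sum_i\{a_i-a_i(1-a_i)z_i^2\}=-2\partial_uL_u .$$

Applied to $p_\xi L_{v-\xi}$, the sum of the two operators is thus twice the total derivative in $\xi$. Hence

$$(\nabla_x^2+\nabla_z^2-z'\nabla_z)F=-2p_0(x)\int_0^\infty L_v(z)\rho(v)\,dv<0 .$$

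Adding (3.2) and (3.3) proves (i).

(ii) *The coefficients.* Write $F=\int_{\mathbb R}L_u(z)G_u(x)\,du$, where

$$G_u(x)=\int_{\max(0,-u)}^\infty p_\xi(x)\rho(u+\xi)\,d\xi .$$

In $\nabla_x^2G_u=2\int(\partial_\xi p_\xi)\rho(u+\xi)\,d\xi$, integrate by parts. The boundary term is negative and $-\rho'\le(3/e)\rho$, so $\nabla_x^2F\le(6/e)F$. By (3.2), $E|\hat\alpha-\alpha|^2\le m+5$.

*The distribution of $u$ given $x$.* Its density is $\pi_x(u)=G_u(x)/\int p_\xi(x)\,d\xi$. Put $s=1+|x|^2$, so that $Es=S$. We have $p_\xi(x)\le C\max(s,1+\xi)^{-m/2}$ for all $\xi$, and $p_\xi(x)\ge cs^{-m/2}$ when $s\le1+\xi\le2s$. It follows that $\int p_\xi\,d\xi\asymp s^{1-m/2}$, and that

$$\pi_x(u)\le C/s\quad(u\in\mathbb R),\qquad \pi_x(u)\ge c\rho(u+2s)\ge c'\rho(u)\rho(s)\quad(u\ge0). \tag{3.4}$$

*The function $H$.* Let $V(u)$ be the second sum in $H$. Then $V'=\sum a_i^2\le2V$, and $e^{2u}/(1+e^u)^2\le V'\le e^{2u}$. Integration gives $u-1\le V(u)\le e^{2u}/2$. The first sum in $H$ is nonincreasing in $u$. We can therefore choose $u_0\ge0$ with $H_0=H(u_0)\le\inf H+1$. For this choice $u_0\le H_0+1$, and $H\le e^2H_0$ on $[u_0,u_0+1]$.

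*The likelihood.* Let $\zeta=z-\eta$ and $\ell_u=\log L_u(z)+\frac12(|\zeta|^2-|z|^2)$. Then

$$2\ell_u+H(u)=\sum a_i(\zeta_i^2-1)-2\sum(1-a_i)\eta_i\zeta_i,$$

$$|D_uz-\eta|^2\le2\sum a_i^2\zeta_i^2+2\sum(1-a_i)^2\eta_i^2 .$$

Choose $0<\delta\le\frac14$ and $U>0$ so that

$$\beta=\tfrac12(1-\delta)(1-e^{-U})-(2+\gamma)^{-1}>0 .$$

Apply Lemma 1 with $c_i=a_i$, with $c_i=a_i^2$, and with $c_i=(1-a_i)|\eta_i|$. This yields a random variable $W\ge0$ with $EW\le C$ such that, for all $u$,

$$|2\ell_u+H(u)|\le\delta H(u)+W,\qquad |D_uz-\eta|^2\le8H(u)+W. \tag{3.5}$$

*The posterior.* The posterior density of $u$ is proportional to $e^{\ell_u}\pi_x(u)$. Bound its normalizing integral from below by the part over $[u_0,u_0+1]$. By (3.4) and (3.5), the density is at most

$$s\,\pi_x(u)\exp\{Y-\tfrac12(1-\delta)H(u)\},\qquad Y=C(1+H_0+W)+2\log\log(s+e).$$

We use this to bound the posterior mean of $H(u)$. The set where $u>-U$ and $H(u)>8Y$ contributes at most $C\int_{-U}^\infty He^{-H/4}\,du$. This is bounded by a constant, since $H\ge(u-1)_+$. So the whole region $u>-U$ contributes at most $8Y+C$.

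For $u\le-U$ we have $(1-e^{-U})|\eta|^2\le H(u)\le|\eta|^2+1$. By the hypothesis on $|\eta|^2$, this region has posterior probability at most

$$\min\{1,\ (s/S)e^{Y-\beta|\eta|^2}\}\le\min\{1,\ e^{Y+s/S-\beta|\eta|^2}\}.$$

Since $t\min(1,e^{a-t})\le a+1$ for $a,t\ge0$, it contributes at most $1+(Y+s/S+1)/\beta$.

Jensen's inequality and (3.5) now give $|\hat\eta-\eta|^2\le C(Y+s/S)$. Take expectations, using the concavity of $\log\log(s+e)$. ∎

## 4. A free estimate that competes with the best spline

Theorem 2 involves $H$ and an unspecified constant factor. To compete with $\inf_\lambda r(\lambda)$ itself we use

$$\Delta_\lambda=\sum_i(2a_i-a_i^2)z_i^2-2\sum_ia_i .$$

In terms of the unbiased risk estimate $\hat R$ of [17], this is $n\{\hat R(\infty)-\hat R(\lambda)\}/\sigma^2$. Thus $E\Delta_\lambda=r(\infty)-r(\lambda)$. Let $E_0$ denote expectation when $\eta=0$. For $\kappa>2$ put

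$$\Gamma_\lambda(\kappa)=\log E_0e^{\Delta_\lambda/\kappa}=\sum_i\Bigl\{-\frac12\log\Bigl(1-\frac2\kappa(2a_i-a_i^2)\Bigr)-\frac{2a_i}\kappa\Bigr\}. \tag{4.1}$$

Since $1-a+a^2/2\ge e^{-a}$, we always have $\Gamma_\lambda(4)\le0$.

**Theorem 3.** Let $m\ge3$. There is a free estimate $\tilde g$ such that, for all $g$, all $0<\lambda\le\infty$ and all $2<\kappa\le4$,

$$r(\tilde g)\le r(\lambda)+\kappa\{\log S+\Gamma_\lambda(\kappa)_+\}+C_\kappa\{\log S+\operatorname{tr}A(\lambda)\}^{1/2},$$

where $C_\kappa$ depends only on $\kappa$.

We first construct a hedge with a small prescribed premium. For $j=0,1,\dots,\operatorname{rank}(BQ_nB')$, let $D_j$ be the matrix $D_\lambda$ of trace $j$, allowing the limit $\lambda\to0$. Let $\Delta_j$ and $\Gamma_j$ correspond to it. Given $s\ge1$ and $j\ge1$, define

$$q_j=\min\{q\ge1:\ E_0(\Delta_j-q)_+\le1/(sj^2)\},\qquad\tau_j=(q_j+2j)^{1/2}.$$

Put $q_0=\tau_0=0$.

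**Lemma 2.** There is an absolute constant $K$ such that, for each $s\ge1$, some estimate $f_s(z)$ satisfies

$$E|f_s(z)-\eta|^2\le\frac1s+\min_{j\ge0}\{E|D_jz-\eta|^2+q_j+K\tau_j\}\qquad\text{for all }\eta .$$

The construction starts from the exponential weights of Leung and Barron [13] and Dalalyan and Salmon [8]. Inequality (4.2) below is their calculation. Used alone, the bound of [8] would lead to a remainder $8\log S$. To reach the right constant we switch the weighted average off below the thresholds $q_j$. We pay for the switch by adding the gradient of a convex function.

*Proof.* For a locally Lipschitz field $f$ which, with its derivatives, grows polynomially, Stein's identity gives

$$E|f-\eta|^2=|\eta|^2+E\Psi(f),\qquad\Psi(f)=|f|^2-2z'f+2\operatorname{div}f .$$

Note that $\Psi(D_jz)=-\Delta_j$. Define

$$w_j=\Omega^{-1}\exp\{(\Delta_j-q_j-K\tau_j)/8\},\qquad\bar f=\sum_{j\ge0}w_jD_jz,$$

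where $\Omega$ makes the weights sum to one. The term $j=0$ shows that $\Omega\ge1$. Regard $a_i$ as a function of $j$, distributed according to $w$. Differentiating the weights gives

$$\Psi(\bar f)=-\sum_jw_j\Delta_j+\sum_iz_i^2\{\tfrac12\operatorname{Cov}_w(2a_i-a_i^2,a_i)-\operatorname{Var}_w(a_i)\}\le-\sum_jw_j\Delta_j, \tag{4.2}$$

because $\operatorname{Cov}_w(a_i^2,a_i)\ge0$.

The function $N_j(z)=(\Delta_j+2j)^{1/2}$ is a seminorm, with $|D_jz|\le N_j(z)\le|z|$. Hence

$$d(z)=\max_{j\ge1}(N_j(z)-\tau_j)_+$$

is convex and 1-Lipschitz. Put

$$\chi=\min\{1,(d-1)_+\},\qquad\psi=\begin{cases}d^2/4,&d\le1,\\ d/2-1/4,&d>1,\end{cases}\qquad f_s=\chi\bar f+\nabla\psi .$$

Gradients, and the inequalities involving them, are understood almost everywhere.

Since $d^2\le\sum_{j\ge1}(\Delta_j-q_j)_+$, we have $2E_0\psi\le\frac12E_0d^2\le1/s$. Since $\psi$ is convex, $-\eta'\nabla\psi(z)\le\psi(z-\eta)-\psi(z)$, and $z-\eta$ is standard normal. Expanding the square therefore gives

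$$E|f_s-\eta|^2\le|\eta|^2+\frac1s+E\,\Xi,\qquad\Xi=\Psi(\chi\bar f)+|\nabla\psi|^2+2\chi\bar f'\nabla\psi-2\psi. \tag{4.3}$$

We now choose $K$. If $d\le2$, then $N_j\le3\tau_j$ and $\Delta_j\le q_j+8\tau_j$ for all $j\ge1$. Since $\tau_j\ge\sqrt j$, a sufficiently large absolute $K\ge16$ ensures that

$$|\bar f|\le\sum_{j\ge1}3\tau_je^{-(K-8)\tau_j/8}\le\tfrac1{16}\qquad\text{when }d\le2. \tag{4.4}$$

By Jensen's inequality it also ensures that, for every $z$,

$$\sum_jw_j(2\tau_j-\Delta_j)\le8\log\Bigl\{\Omega^{-1}\Bigl(1+\sum_{j\ge1}e^{-(K-2)\tau_j/8}\Bigr)\Bigr\}\le-8\log\Omega+\tfrac18. \tag{4.5}$$

Where $d\le1$ we have $\chi=0$ and $\Xi\le d^2/4-d^2/2\le0$.

Where $d>1$ we have $|\nabla\psi|\le\frac12$. Also $|\nabla\chi|\le1$, and $\nabla\chi$ vanishes unless $d<2$. So (4.2) and (4.4) give

$$\Psi(\chi\bar f)\le\chi\Psi(\bar f)+2\bar f'\nabla\chi\le-\chi\sum_jw_j\Delta_j+\tfrac18 .$$

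Further, $N_j\le2\tau_j+d-1$ for every $j$, so

$$2\chi\bar f'\nabla\psi\le\chi|\bar f|\le2\chi\sum_jw_j\tau_j+d-1 .$$

Adding these bounds to $|\nabla\psi|^2-2\psi\le\frac34-d$ and using (4.5), we get

$$\Xi\le\chi\sum_jw_j(2\tau_j-\Delta_j)-\tfrac18\le-8\chi\log\Omega .$$

Thus $\Xi\le0$ almost everywhere. If $\Delta_j>q_j+K\tau_j$, then $d>2$, so $\chi=1$, and $8\log\Omega\ge\Delta_j-q_j-K\tau_j$. In all cases, then, $\Xi\le-\Delta_j+q_j+K\tau_j$ for every $j$. Substitute this in (4.3). ∎

*Proof of Theorem 3.* Let $s=1+|x|^2$, and define $\tilde g$ at the design points by

$$\tilde\alpha=x-x/s,\qquad\tilde\eta=f_s(z).$$

Stein's identity and $m\ge3$ give

$$E|\tilde\alpha-\alpha|^2=m+E\{5|x|^2/s^2-2m/s\}\le m-E(1/s).$$

Since $x$ and $z$ are independent, Lemma 2 applies conditionally on $x$. The two terms $E(1/s)$ cancel, leaving

$$r(\tilde g)\le m+E|D_jz-\eta|^2+E(q_j+K\tau_j)\qquad\text{for every }j .$$

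The case $j=0$ says that $\tilde g$ is free.

For $j\ge1$ and $2<\kappa\le4$, the inequality $t_+\le2e^{t/\kappa}$ gives

$$q_j\le1+\kappa\{\Gamma_j(\kappa)_++\log(2sj^2)\}.$$

Taking $\kappa=4$ shows that $\tau_j\le C(j+\log s)^{1/2}$. Given $\lambda$, take $j=\lceil\operatorname{tr}D_\lambda\rceil\le\operatorname{tr}A(\lambda)$. Passing from $D_\lambda$ to $D_j$ decreases no $a_i$ and increases their sum by at most one. It therefore increases the risk by at most 2, and (4.1) by at most $C_\kappa$. Jensen's inequality and $Es=S$ complete the proof. ∎

## 5. A limit on the gain of any free estimate

The next bound is a change of measure argument in the spirit of Bickel [3] and Brown and Low [6].

**Theorem 4.** Let $g^*$ be free. Give $\alpha$ a normal distribution with covariance $\xi I$, and independently give $\eta$ any distribution with finite second moment. Let $\Lambda(z)$ be the marginal density of $z$ with respect to $N(0,I)$, and let $\bar\eta=E(\eta\mid z)$. Then for every $M>0$, with expectations taken over these distributions as well as the data,

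$$E\{r(\infty)-r(g^*)\}\le\frac m{1+\xi}+E\{|\bar\eta|^2;\Lambda>M\}+2\Bigl(\frac{mM}{1+\xi}E|\bar\eta|^2\Bigr)^{1/2}.$$

*Proof.* Write $g^*$ as $(\alpha^*,\eta^*)$. Whatever the distribution of $\eta$, the Bayes risk for $\alpha$ is $m-m/(1+\xi)$. Therefore

$$E\{r(\infty)-r(g^*)\}\le\frac m{1+\xi}+E\{2\bar\eta'\eta^*-|\eta^*|^2\}. \tag{5.1}$$

Apply this first with $\eta\equiv0$. The left side is nonnegative, so $E_0|\eta^*|^2\le m/(1+\xi)$, where $E_0$ includes the average over $\alpha$. For the given distribution of $\eta$ it follows that

$$E\{|\eta^*|^2;\Lambda\le M\}\le mM/(1+\xi).$$

In (5.1), use the Cauchy–Schwarz inequality on $\{\Lambda\le M\}$, and use $2\bar\eta'\eta^*-|\eta^*|^2\le|\bar\eta|^2$ on its complement. ∎

## 6. Convergence properties in the polynomial case

We now prove Theorem 1. That $\hat g$ and $\tilde g$ are free is contained in Theorems 2 and 3.

*Eigenvalues.* For equally spaced points, Utreras [16] gives

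$$ck^{-2m}\le\mu_k/n\le Ck^{-2m},\qquad1\le k\le n-m, \tag{6.1}$$

with positive constants independent of $n$. Put $\omega=\lambda^{-1/(2m)}/\pi$. Then

$$\operatorname{tr}A(\lambda)\asymp\operatorname{tr}A^2(\lambda)\asymp1+\min(\omega,n). \tag{6.2}$$

Here $Z$ is Brownian motion integrated $m-1$ times, and its covariance operator has eigenvalues asymptotic to $(\pi k)^{-2m}$ [9]. Since $Q$ is Lipschitz, replacing it by its step function approximation changes the operator by $O(1/n)$ in norm. The approximating operator has the nonzero eigenvalues of $Q_n/n$. Also $\mu_k$ lies between the $k$th and $(k+m)$th eigenvalues of $Q_n$. Hence $\mu_k/n\sim(\pi k)^{-2m}$ when $k\to\infty$ with $k=O(\log^2n)$.

Suppose that $\omega\to\infty$ with $\omega\le\log^2n$. Dominated convergence, justified by (6.1), gives

$$\frac1\omega\sum_kf(a_k)\to\int_0^\infty f(a(t))\,dt,\qquad a(t)=\frac1{1+t^{2m}}, \tag{6.3}$$

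for every continuous $f$ on $[0,1]$ with $|f(a)|\le Ca$.

*The constant $\kappa_m$.* With $p=2/\kappa$, (6.3) gives $\kappa\Gamma_\lambda(\kappa)/\omega\to I(p)$, where

$$I(p)=\int_0^\infty\Bigl\{-\frac1p\log\bigl(1-p(2a-a^2)\bigr)-2a\Bigr\}dt .$$

The power series of the logarithm shows that $I$ is strictly increasing on $(0,1)$. It is negative at $p=\frac12$, and it tends to $2\int\{-\log(1-a)-a\}\,dt>0$ as $p\to1$. So it has exactly one root, which lies in $(\frac12,1)$.

By scaling and analytic continuation, $\int_0^\infty\log(1+wt^{-2m})\,dt=C_mw^{1/(2m)}$ for $\operatorname{Re}w>0$, with $C_m>0$. Differentiation at $w=1$ gives $\int a\,dt=C_m/(2m)$. Moreover

$$1-p(2a-a^2)=\frac{|1+wt^{-2m}|^2}{(1+t^{-2m})^2}\qquad\text{for }w=\sqrt{1-p}\;e^{i\arcsin\sqrt p}.$$

Thus $I(p)=(2C_m/p)\{1-\operatorname{Re}w^{1/(2m)}-p/(2m)\}$, and its root is that of (2.2).

*Proof of (i).* The quantity $\sigma^2\sum(1-a_i)\eta_i^2$ is $n$ times the minimum of (2.1) for the noiseless data $g(t_i)$. It is therefore at most $n\lambda J(g)$. By (6.1), the second sum in $H$ is at most $C\lambda^{-1/(2m)}$. Hence

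$$\inf_\lambda H(\lambda)\le C\{nJ(g)/\sigma^2\}^{1/(2m+1)}. \tag{6.4}$$

Also $S=O(n)$. Use Theorem 2(i) if $|\eta|^2<3\log S$, and Theorem 2(ii) otherwise.

*Proof of (ii).* Here $|\eta|^2\sim c\log n$, $S=O(n)$ and $nJ(g)=O(\log n)$. For $c>2$, apply Theorem 2(ii) and (6.4).

For $c<2$, apply Theorem 4 with $\eta$ fixed, $\theta\sim N(0,n\sigma^2(T'T)^{-1})$, and $M=n^v$, where $c/2<v<1$. Then $\xi=n$. Since $\log\Lambda\sim N(|\eta|^2/2,|\eta|^2)$, the probability that $\Lambda>M$ is bounded by a negative power of $n$. All three terms of the bound tend to zero. The gain is nonnegative, and the distribution of $\theta$ tends to a nondegenerate normal with covariance $\sigma^2\lim(T'T/n)^{-1}$. Its density is thus bounded below on bounded sets, and Markov's inequality gives the assertion.

*Proof of (iii), upper bound.* Here $\log S\le\log n+O(1)$. By (6.2), $\operatorname{tr}A(\lambda)\le Cr(\lambda)$. So the last term in Theorem 3 is at most $\frac12\delta\,r(\lambda)+o(\log n)$, uniformly in $g$ and $\lambda$.

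Fix $\kappa\in(\kappa_m,4]$ with $\kappa<\kappa_m+\delta$. Then $\Gamma_\lambda(\kappa)$ is bounded above, uniformly in $n$ and in $\omega\le\log^2n$. Indeed, along a sequence on which it tended to infinity we would have $\omega\to\infty$, and then $\kappa\Gamma_\lambda(\kappa)/\omega\to I(2/\kappa)<0$, a contradiction. Theorem 3 gives the required bound for these $\lambda$.

If $\omega>\log^2n$, use Theorem 3 with $\kappa=4$. By (6.2), $4\log S=o(r(\lambda))$ uniformly, and the bound follows again.

*Proof of (iii), lower bound.* Let $p=2/\kappa_m$, and choose $\kappa'$ with $\max(\kappa,0)<\kappa'<\kappa_m$. Put $c_i=2a_i-a_i^2$, and take the $\eta_i$ independent with

$$\eta_i\sim N\bigl(0,\ pc_i/(1-pc_i)\bigr).$$

Then $z_i$ has variance $1/(1-pc_i)$, and

$$\bar\eta_i=pc_iz_i,\qquad\log\Lambda=\Delta_\lambda/\kappa_m-\Gamma_\lambda(\kappa_m).$$

By (6.3),

$$\frac{E\Delta_\lambda}\omega\to\beta=\int_0^\infty\Bigl\{\frac{2a-a^2}{1-p(2a-a^2)}-2a\Bigr\}dt>I(p)=0 .$$

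Choose $\lambda$ so that $\omega=\kappa'\log n/\beta$. Then

$$E\Delta_\lambda\sim\kappa'\log n,\qquad\operatorname{Var}\Delta_\lambda=O(\log n),\qquad\Gamma_\lambda(\kappa_m)=o(\log n).$$

Consequently $\log\Lambda/\log n\to\kappa'/\kappa_m<1$ in probability. Both $E|\eta|^4$ and $E|\bar\eta|^4$ are $O(\log^2n)$.

Apply Theorem 4 with $\alpha\sim N(0,\xi I)$, $\xi=n/\log n$, and $M=n^v$, where $\kappa'/\kappa_m<v<1$. It shows that the average gain of a free estimate $g^*$ is $o(\log n)$, uniformly over free estimates. The spline $g_{n,\lambda}$ has average gain $E\Delta_\lambda$ and average risk $O(\log n)$. Hence

$$E\{r(g^*)-(1+\delta)r(\lambda)\}\ge(\kappa'-C\delta-o(1))\log n. \tag{6.5}$$

The integrand is at most $m+|\eta|^2$, and $E\|g\|_n^2\to0$. By the Cauchy–Schwarz inequality, the event $\|g\|_n>1$ contributes at most $o(\log n)$ to (6.5). Choose $\delta$ with $\kappa'-C\delta>\max(\kappa,0)$. For all large $n$ there is then a $g$ with $\|g\|_n\le1$ and $r(g^*)>(1+\delta)r(\lambda)+\kappa\log n$. ∎

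We close with two remarks on scope. Cubic splines have $m=2$ and admit no free hedge, but Theorems 2 and 3 apply to the cubic spline kernel as soon as the model has a third regression function. We have not shown that a posterior mean attains $\kappa_m$, and we have not treated unknown $\sigma^2$.

## References

[1] Armstrong, T. B., Kline, P., and Sun, L., Adapting to misspecification, arXiv:2305.14265.

[2] Bellec, P. C., and Yang, D., The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517.

[3] Bickel, P. J., Minimax estimation of the mean of a normal distribution subject to doing well at a point, in Recent Advances in Statistics, Academic Press, 511–528 (1983).

[4] Bickel, P. J., Parametric robustness: small biases can be worthwhile, Ann. Statist. 12, 864–879 (1984).

[5] Brown, L. D., Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42, 855–903 (1971).

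[6] Brown, L. D., and Low, M. G., A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24, 2524–2535 (1996).

[7] Cohen, A., All admissible linear estimates of the mean vector, Ann. Math. Statist. 37, 458–463 (1966).

[8] Dalalyan, A. S., and Salmon, J., Sharp oracle inequalities for aggregation of affine estimators, Ann. Statist. 40, 2327–2355 (2012).

[9] Gao, F., Hannig, J., and Torcaso, F., Integrated Brownian motions and exact $L_2$-small balls, Ann. Probab. 31, 1320–1337 (2003).

[10] Hansen, B. E., Efficient shrinkage in parametric models, J. Econometrics 190, 115–132 (2016).

[11] Hodges, J. L., and Lehmann, E. L., The use of previous experience in reaching statistical decisions, Ann. Math. Statist. 23, 396–407 (1952).

[12] Kneip, A., Ordered linear smoothers, Ann. Statist. 22, 835–866 (1994).

[13] Leung, G., and Barron, A. R., Information theory and mixing least-squares regressions, IEEE Trans. Inform. Theory 52, 3396–3410 (2006).

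[14] Linero, A. R., Defensive model expansion for robust Bayesian inference, arXiv:2510.09598.

[15] Stein, C., Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9, 1135–1151 (1981).

[16] Utreras, F., Natural spline functions, their associated eigenvalue problem, Numer. Math. 42, 107–117 (1983).

[17] Wahba, G., Improper priors, spline smoothing and the problem of guarding against model errors in regression, University of Wisconsin, Department of Statistics, Technical Report No. 508 (1978).
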